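# Stationarity Implies Correctness for Planar Bayesian Imaging with Score-Based Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin samplers with score-based priors are commonly analyzed in relative Fisher information. For a multimodal posterior this certifies only stationarity, which does not justify the means and uncertainty maps computed from the samples. We prove that for two-dimensional images, stationarity does imply correctness. Suppose that the learned score is the gradient field of a bounded denoiser with a finite receptive field, that the measurements are local, and that the score error and the Fisher information are both small *per pixel*. Then the sampler reproduces the true posterior law of the measured features on most patches, uniformly in the image size and at every noise level. No log-concavity, functional inequality, weak coupling or translation invariance is assumed. For periodic linear operators, pixel patches are correct in total variation for all such priors if and only if the operator has no finitely supported null vector. This covers every nonzero blur kernel. Consequently, Picard Proximal Monte Carlo reaches any fixed patchwise accuracy in a number of rounds independent of the image size. The key step is an information-theoretic Imry–Ma argument, which also settles the translation-invariant case of a conjecture of Rebeschini and van Handel. The constants are not explicit.

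## 1 Introduction

An imaging system records data $y$ about an unknown image $x\in\mathbb R^d$, typically through a model of the form
$$y=A(x)+e .$$
Bayesian methods describe the remaining ambiguity by the posterior distribution. In practice this distribution is summarized by local quantities: the mean image, the pixelwise standard deviation, and credible sets for small structures.

Score-based priors make these summaries informative, but they also make the posterior non-log-concave. General analyses therefore bound the *relative Fisher information* (FI) of the sampler [1, 2]. Wei et al. [3] recently obtained such bounds for a time-parallel method, *Picard Proximal Monte Carlo* (PiX-MC), and applied it to images with millions of pixels.

These bounds leave the practical question open. Small FI is compatible with entirely wrong mode weights [1]. Moreover, their error terms grow linearly in $d$ when the stepsize, run length and per-pixel score error are fixed. What they deliver for a large image is small FI *per pixel*. It has not been known whether this guarantees a correct uncertainty map.

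In this work, we show that it does for planar images with local scores and local measurements. The prior may have several coexisting phases, and the dynamics need not mix. The key contributions are as follows:

- We prove that every approximately stationary sampler has approximately the correct posterior marginals for the measured features (Theorem 2). The comparison is with the posterior under the *true* image distribution, which is arbitrary apart from being fitted by the score model in mean square.
- We determine which periodic linear operators allow the same conclusion for the pixels themselves (Theorem 3). The only obstruction is a finitely supported null vector. Denoising, deblurring and random inpainting are therefore covered, even when the blur has spectral zeros.
- We deduce that PiX-MC, from a cold start, attains any fixed patchwise accuracy with a stepsize, score tolerance and number of rounds that do not depend on the image size (Theorem 4).

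The main ingredient is Theorem 1. It shows that in the plane, revealing the image outside a large box barely changes the posterior of most measured features inside it.

## 2 Background and Related Works

We first review Fisher information guarantees and what is known beyond them. We then discuss the work on random fields from which our argument draws.

### 2.1 Score-Based Priors and Fisher Information

For $\mu\ll\pi$ and $h=\sqrt{d\mu/d\pi}$, define
$$\mathsf{FI}(\mu\|\pi)=4\int\|\nabla h\|^2d\pi=\int\Big\|\nabla\log\frac{d\mu}{d\pi}\Big\|^2d\mu ,$$
with value $+\infty$ if $h$ has no weak gradient. This quantity has two roles. If $p^*$ is the image distribution and $p$ is a model, then $\mathsf{FI}(p^*\|p)$ is the excess score-matching loss. If $\pi$ is a sampling target, then $\mathsf{FI}(\mu\|\pi)$ measures stationarity [1]. Recent work has reduced the cost of making the latter small [4, 5]. Our question is what small FI implies.

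### 2.2 Posterior Sampling Beyond Stationarity

Posterior sampling with a general diffusion prior is intractable under cryptographic assumptions [6]. Positive results use additional structure, such as global or local log-concavity [7], linear or low-rank convex tilts [8], or a Bernoulli–Gaussian prior with random measurements [9]. Dimension-independent rates for locally interacting targets are known under blockwise log-concavity [10]. Locally stationary distributions have been shown to solve particular inference tasks without mixing [11].

For parallel sampling of well-conditioned log-concave targets in total variation, $\Theta(\log d)$ rounds are necessary and sufficient [12, 13]. We obtain a constant number of rounds by asking for patchwise accuracy.

### 2.3 Random Fields and Conditional Phase Transitions

It is classical that vanishing entropy dissipation forces the correct conditional laws on finite sets [14]. The Gibbs variational principle relates these laws to relative entropy per site [15]. Lemmas 1 and 2 are finite-volume versions of these ideas. Neither idea identifies marginals, since coexisting phases share their conditional laws.

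Rebeschini and van Handel [16] showed that conditioning on noisy data can create a phase transition. They conjectured that this does not happen when a mixing planar Markov field is observed directly through noise, and proved this for monotone fields. El Alaoui and Montanari [17] showed that local estimators are nearly optimal on amenable graphs, for independent labels and a generic small amount of side information. We use no side information and exclude no noise level.

Our use of dimension two follows Imry and Ma [18] and Aizenman and Wehr [19]: random fluctuations in a box are of the same order as its perimeter. Quantitative versions also use a pigeonhole argument over scales [20, 21]. Without monotonicity, those results control signed spatial averages. The Bayesian structure lets us control the average *absolute* error of individual marginals.

## 3 Main Results: From Stationarity to Correctness

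This section states the assumptions and the general guarantee. We then specialize to linear operators and to PiX-MC.

### 3.1 Local Scores and Local Measurements

Pixels form the torus $\Lambda=(\mathbb Z/n\mathbb Z)^2$, with $d=n^2$ and the $\ell^\infty$ distance. A *box* is a square of pixels. Fix an integer $r\ge1$. For $D\subset\Lambda$, let $D^+$ and $D^{++}$ be its $r$- and $2r$-neighborhoods, and let $\partial D=D^{++}\setminus D$. Let $W_i^w$ be the patch of radius $w$ around $i$, and put $W_i=W_i^r$.

For a law $\nu$, we write $\nu(F)$ for an expectation and $\nu[u]$ for the law of $u$. We write $\nu^{D,\xi}$ for the conditional law of $x_D$ given $x_{D^c}=\xi_{D^c}$.

**Assumption 1.** The model prior is $p\propto e^{-V}$, where $V\in C^1$, $\alpha>0$, and
$$\partial_iV(x)=\alpha x_i+\phi_i(x_{W_i}),\qquad |\phi_i|\le\beta .$$

This is the form given by Tweedie's formula for a conservative denoiser with bounded outputs and receptive field $r$. The functions $\phi_i$ may vary with $i$, and $\beta$ may be arbitrarily large.

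Given $x$, the measurements $y_i$, $i\in\Lambda$, are independent. They have densities $\ell(\cdot|z_i)$ with respect to a $\sigma$-finite measure $\lambda$ on a standard Borel space. The *feature* $z_i=A_i(x_{W_i})$ takes values in a closed set $\mathcal Z\subset\mathbb R$.

**Assumption 2.** For each $y$, the function $z\mapsto\ell(y|z)$ is positive, bounded and continuous. Moreover:

(i) If $\nu$ is a finite signed measure and $\int\ell(\cdot|z)\nu(dz)=0$ almost everywhere, then $\nu=0$.

(ii) There is a Markov kernel $\mathcal K$ with density $k(y,y')$ such that no two of the laws $\mathcal K(y,\cdot)$ are mutually singular, and
$$\chi^2\big(\ell(\cdot|z)\mathcal K\,\big\|\,\ell(\cdot|z)\big)\le\beta\quad\text{for all }z .$$

The kernel $\mathcal K$ degrades a measurement and is used only in the proof. The following noise models satisfy Assumption 2.

| Noise | Kernel $\mathcal K$ |
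|---|---|
| Gaussian with variance $\sigma^2>0$ | Add Gaussian noise of variance $\sigma^2/2$ |
| Gaussian, each measurement erased with probability in $(0,1)$ | Erase the measurement |
| Rician with parameter $\sigma^2$, $\mathcal Z=[0,\infty)$ | Apply Rician noise with parameter $\sigma^2/2$ |
| Sign flips with probability in $(0,1/2)$, $\mathcal Z=\{\pm1\}$ | Output a uniform sign |

In the first three rows, (i) follows from the injectivity of Gaussian convolution on $\mathbb R$ or $\mathbb R^2$.

**Assumption 3.** We have $|z_i|\le\beta(1+\|x_{W_i}\|)$, and $L_i(x)=-\log\ell(y_i|A_i(x))$ is $C^1$. For some function $\kappa\ge0$,
$$\|\nabla L_i(x)\|\le\kappa(y_i)+\beta\|x_{W_i}\|,\qquad \langle x,\nabla L_i(x)\rangle\ge-\kappa(y_i)\|x_{W_i}\|,$$
and $\mathbb E[\kappa(y_i)^2\mid x]\le\beta(1+\|x_{W_i}\|^2)$.

This holds with $\kappa(y)\propto|y|$ for Rician denoising, and for local linear operators with bounded entries under Gaussian noise. For an erased measurement, take $\kappa=0$.

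We call $\alpha,\beta,r,\ell,\mathcal K$ the *model constants*. Unless stated otherwise, $C$ and $c$ depend only on them.

The true image $x^*$ has an arbitrary law $p^*$, and $y$ is generated from $x^*$. Let $\pi_y^*$ be the true posterior. Let $\pi_y\propto e^{-U}$ be the model posterior, where $U=V+L$ and $L=\sum_iL_i$. A *sampler* is any Markov kernel $y\mapsto\mu_y$. Our hypothesis is that, for a small $\iota\in(0,1]$,
$$\mathsf{FI}(p^*\|p)\le\iota d,\qquad \mathbb E\,\mathsf{FI}(\mu_y\|\pi_y)\le\iota d. \tag{1}$$
Since $d\pi^*_y/d\pi_y\propto dp^*/dp$, we have
$$\mathbb E\,\mathsf{FI}(\pi_y^*\|\pi_y)=\mathsf{FI}(p^*\|p). \tag{2}$$
Thus the true posterior is itself a sampler satisfying (1). It suffices to show that any two such samplers agree.

### 3.2 The General Guarantee

Let $Q$ be the joint law of $(\hat x,y)$, where $\hat x\sim\mu_y$. Define
$$\mathsf{eq}(D)=\mathbb E\,\mathsf{TV}\big(\mu_y^{D,\hat x},\pi_y^{D,\hat x}\big),\qquad \mathsf{eq}_0(D)=\mathbb E\,\mathsf{TV}\big((p^*)^{D,x^*},p^{D,x^*}\big).$$
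A bar denotes the average over the $d$ translates of $D$.

**Lemma 1.** Let Assumptions 1–3 and (1) hold. Then $\mathbb E\|x^*\|^2$, $\mathbb E\|\hat x\|^2$ and $\mathbb E\sum_i\kappa(y_i)^2$ are at most $Cd$. For all $D$ and $\rho\ge1$,
$$\overline{\mathsf{eq}}(D)+\overline{\mathsf{eq}_0}(D)\le C|D|\rho^{-2}+e^{C\rho^2}\sqrt{|D|\iota}.$$

*Proof.* See Appendix B. ∎

Call a law of $(x,y)$ *generative on $D$* if $x_D\sim p^{D,x}$ given $x_{D^c}$, and $y$ follows the measurement model given $x$. Let $Q^D$ be the law obtained from $Q$ by keeping $\hat x_{D^c}$, redrawing $x_D$ from $p^{D,\hat x}$, and redrawing all measurements. This law is generative on $D$. Put
$$\mathsf{gen}(D)=\mathsf{TV}\big(Q[x_D,y_{D^+}],\,Q^D[x_D,y_{D^+}]\big).$$

**Lemma 2.** Let Assumptions 1–3 hold. For every $m$ and $\varepsilon>0$ there are $\iota>0$ and $n_0$, depending only on $m,\varepsilon$ and the model constants, with the following property. If $n\ge n_0$ and (1) holds, then $\overline{\mathsf{gen}}(D)\le\varepsilon$ for boxes $D$ of side $m$.

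*Proof.* See Appendix B. ∎

On most boxes, the sample therefore looks as if it had generated the data. Its boundary values remain uncontrolled, and the next theorem removes their influence. That theorem needs only an area law for mutual information.

**Theorem 1.** Let Assumption 2 hold. Fix $C_0,\varepsilon>0$ and a continuous $f:\mathcal Z^{W_0}\to[0,1]$, and put $F_i=f(z_{W_i})$. There is an integer $m$, depending only on these data and the model constants, with the following property.

Let $B$ be a box of side $m$, in $\mathbb Z^2$ or in a torus with $n>m+4r$. Let $x$ be any random image, with measurements $y$. Suppose that $\mathbb Ez_j^2\le C_0$ for $j\in B^+$, and that
$$I(x_{b^c};y_{b^+})\le C_0\,s\qquad\text{for every box }b\subset B\text{ of side }s. \tag{3}$$
Then
$$\frac1{|B|}\sum_{i\in B}\mathbb E\Big(\mathbb E[F_i\mid y,x_{B^c}]-\mathbb E[F_i\mid y_{B^+}]\Big)^2\le\varepsilon .$$

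*Proof.* See Appendix C. ∎

The proof degrades about $\Gamma s$ of the $s^2$ measurements in a box, where $\Gamma$ is a large constant. The exterior carries only $O(s)$ nats, so at some stage of the degradation it is nearly useless for local estimation. On the other hand, $\Gamma s$ is within a constant factor of the natural fluctuation $\sqrt{s^2}$. At a suitable scale, such a perturbation cannot appreciably increase the estimation error. The exterior must then have been nearly useless before the degradation.

**Corollary 1.** Let $x$ be a translation-invariant nearest-neighbor Markov random field on $\mathbb Z^2$ with values $\pm1$. Let $y$ be obtained by independent sign flips with probability in $(0,1/2)$. For every function $F$ of finitely many spins,
$$\mathbb E[F\mid y,x_{B^c}]\to\mathbb E[F\mid y]\quad\text{in }L^2\text{ as }B\uparrow\mathbb Z^2 .$$

*Proof.* See Appendix C. ∎

This is the translation-invariant case of the conditional mixing conjecture in [16, Section 5]. We now state the main theorem.

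**Theorem 2.** Let Assumptions 1–3 hold. For every $w$ and $\varepsilon>0$ there is $\iota>0$, depending only on $w,\varepsilon$ and the model constants, such that for every image size, (1) implies
$$\frac1d\sum_{i\in\Lambda}\mathbb E\,\mathsf W_1\big(\mu_y[z_{W_i^w}],\ \pi^*_y[z_{W_i^w}]\big)\le\varepsilon .$$

*Proof.* See Appendix D. ∎

Here $\mathsf W_1$ is the Wasserstein distance. The theorem places no condition on how the sampler is computed or on how it depends on $y$.

### 3.3 Linear Operators: A Sharp Criterion

Let $A$ be a linear operator on $\mathbb R^{\mathbb Z^2}$ with $(Ax)_i$ depending only on $x_{W_i}$. Suppose that $A$ commutes with translations by $a\mathbb Z^2$ for some integer $a\ge1$. It then acts on every torus with $a\mid n$. The noise is Gaussian, with or without random erasures.

**Theorem 3.**

(i) Suppose that $A$ has no nonzero finitely supported null vector, and let Assumption 1 hold. For every $w$ and $\varepsilon>0$ there is $\iota>0$, depending only on $w,\varepsilon,A$ and the model constants, such that (1) implies
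$$\frac1d\sum_{i\in\Lambda}\mathbb E\,\mathsf{TV}\big(\mu_y[x_{W_i^w}],\ \pi^*_y[x_{W_i^w}]\big)\le\varepsilon . \tag{4}$$

(ii) Suppose that $A$ has such a null vector. Then there are a radius $w$ and priors $p^*=p$, satisfying Assumption 1 with fixed constants, with the following property. For every $\iota>0$ and arbitrarily large $n$, some sampler satisfies (1) while every term in the average (4) is at least $1/4$.

*Proof.* See Appendix E. ∎

Every nonzero finitely supported convolution falls under (i), because a product of nonzero Laurent polynomials is nonzero. Under (4), a credible set computed from $\mu_y$ has the same true posterior probability up to $\varepsilon$, on average over locations and data. The mean and variance maps of intensities clipped to $[0,1]$ have average error $O(\varepsilon)$.

### 3.4 PiX-MC: A Number of Rounds Independent of the Image Size

**Algorithm formulation.** Given a score network $S$, multi-block PiX-MC [3] uses the drift
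$$\mathsf T(x)=\eta^{-1}\big(x-\mathsf{prox}_{\eta L}(x-\eta S(x))\big).$$
A block has length $\tau=N\gamma$. From its starting point $x_0$, it performs $K\ge1$ parallel refinements
$$x_j^{(0)}=x_0,\qquad x_j^{(k+1)}=x_0-\gamma\sum_{l<j}\mathsf T(x_l^{(k)})+\sqrt2\,\mathbf B_{j\gamma},\qquad 0\le j\le N,$$
where $\mathbf B$ is a fresh Brownian motion. The next block starts at $x_N^{(K)}$. Between nodes, set
$$X_t=x_j^{(K)}-(t-j\gamma)\mathsf T(x_j^{(K-1)})+\sqrt2(\mathbf B_t-\mathbf B_{j\gamma}).$$
We start from $\mathcal N(0,I)$ and run $M$ blocks. The output is this process at a uniform time in $[0,T]$, where $T=M\tau$.

**Convergence analysis.** We use smoothness conditions as in [3], with the network error measured per pixel.

**Assumption 4.** For every $y$, the maps $\nabla L$, $\nabla V$ and $S$ are $\beta$-Lipschitz, and $\|S(x)-\nabla V(x)\|\le\delta\sqrt d$ for all $x$.

**Theorem 4.** Let Assumptions 1–4 hold, and let $\mathsf{FI}(p^*\|p)\le d$. If $\tau,\eta,\delta\le c$, the output law satisfies
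$$\frac1d\,\mathbb E\,\mathsf{FI}(\mu_y\|\pi_y)\le C\Big(\frac1T+\eta^2+\delta^2+\gamma+4^{-K}\Big). \tag{5}$$
In particular, take $\iota\le1/2$ from Theorem 2 or Theorem 3(i). If $\mathsf{FI}(p^*\|p)\le\iota d$ and $\delta^2\le c\iota$, then PiX-MC achieves the conclusion of that theorem in $O(\iota^{-1}\log\iota^{-1})$ rounds of $O(\iota^{-1})$ drift evaluations, for every image size.

*Proof.* See Appendix F. ∎

Inequality (5) is essentially the bound of [3], with its dependence on $d$ tracked and its moment assumption verified. Theorems 2 and 3 turn it into a guarantee for the true posterior.

## 4 Scope of the Theory

**Typical data are necessary.** The expectation over $y$ cannot be replaced by a supremum, even for Gaussian denoising. Appendix E gives an example at $y=0$ in which both FI and KL divergence are arbitrarily small per pixel, while the patch marginals are wrong. Small relative entropy per pixel therefore does not by itself yield our conclusions.

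**Averaging over patches is necessary.** For Gaussian denoising with a standard Gaussian prior, shifting the posterior by any vector of norm $c\sqrt{\iota d}$ preserves (1). For large $d$, the shifted law is far from the posterior in total variation. The shift can also be concentrated on any prescribed pixel.

**Limitations.** The threshold $\iota$ comes from compactness and a multiscale argument. It is not explicit, it depends on the receptive field, and it gives no practical run length. Nonlocal operators, including undersampled MRI and CT, are not covered. Theorem 1 uses dimension two essentially.

## 5 Conclusion

For planar imaging with local scores and measurements, small score-matching error and small Fisher information per pixel imply correct posterior marginals of the measured features. For periodic linear operators, this extends to pixel patches exactly when the operator has no finitely supported null vector. Stationarity bounds for PiX-MC thus become size-independent guarantees for uncertainty quantification. Useful rates, nonlocal operators and three-dimensional volumes remain open.

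## Appendix A. Tool Lemmas

The law $\pi_y^{D,\xi}$ depends only on $\xi_{\partial D}$ and $y_{D^+}$. Define
$$R_D(\xi,y)^2=|D^{++}|+\sum_{i\in D^+}\kappa(y_i)^2+\|\xi_{\partial D}\|^2 .$$

**Lemma 3.** Let $\nu=\pi_y^{D,\xi}$, $\nu'=\pi_y^{D,\xi'}$, $R=R_D(\xi,y)$ and $R'=R_D(\xi',y)$. For every law $\mu$ on $\mathbb R^D$:

(i) $\mu(\|x_D\|^2)\le C\big(R^2+\mathsf{FI}(\mu\|\nu)\big)$.

(ii) $\mathsf{TV}(\mu,\nu)^2\le e^{CR^2}\mathsf{FI}(\mu\|\nu)$.

(iii) $\mathsf{KL}(\nu\|\nu')\le C\|(\xi-\xi')_{\partial D}\|(R+R')$.

The same statements hold for the prior, with $\kappa=0$.

*Proof.* Let $x=(x_D,\xi_{D^c})$. For $i\in D^+$, write
$$\langle x_D,\nabla_DL_i\rangle=\langle x,\nabla L_i\rangle-\langle\xi_{\partial D},\nabla_{\partial D}L_i\rangle .$$
Each pixel lies in at most $(2r+1)^2$ windows. Assumptions 1 and 3 and Cauchy–Schwarz therefore give
$$\langle x_D,\nabla_DU\rangle\ge\alpha\|x_D\|^2-CR(\|x_D\|+\|\xi_{\partial D}\|),\qquad \|\nabla_DU\|\le C(\|x_D\|+R). \tag{6}$$
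For compactly supported $h$, integration by parts gives
$$\nu\big(h^2(\langle x_D,\nabla_DU\rangle-|D|)\big)=2\nu\big(h\langle x_D,\nabla h\rangle\big).$$
By (6) and Young's inequality,
$$\nu(\|x_D\|^2h^2)\le C_1R^2\nu(h^2)+C_1\nu(\|\nabla h\|^2). \tag{7}$$
Cutoffs and Fatou's lemma extend (7) to every $h$ for which the right side is finite. Taking $h=\sqrt{d\mu/d\nu}$ proves (i).

For (ii), we use the Lyapunov argument of [22]. Let $O$ be the centered ball of squared radius $2C_1R^2$. Since $R\ge1$, (7) implies
$$\nu(h^2\mathbf 1_{O^c})\le\nu(h^2\mathbf 1_O)+\nu(\|\nabla h\|^2).$$
Subtract from $h$ its Lebesgue mean on $O$. The oscillation of $U$ on $O$ is at most $CR^2$, so the Poincaré inequality on a ball yields $\mathrm{Var}_\nu h\le e^{CR^2}\nu(\|\nabla h\|^2)$. For $h=\sqrt{d\mu/d\nu}$, we have $\mathsf{TV}(\mu,\nu)^2\le1-\nu(h)^2=\mathrm{Var}_\nu h$.

For (iii), we may assume that $\xi$ and $\xi'$ vanish outside $\partial D$. Put $\tilde U=V-\frac\alpha2\|\cdot\|^2+\sum_{i\in D^+}L_i$ and $\Delta(x_D)=\tilde U(x_D,\xi')-\tilde U(x_D,\xi)$. The gradient bounds give
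$$|\Delta(x_D)|\le C\|\xi-\xi'\|(\|x_D\|+R+R').$$
Now use $\mathsf{KL}(\nu\|\nu')+\mathsf{KL}(\nu'\|\nu)=\nu(\Delta)-\nu'(\Delta)$, and bound the moments of $\nu,\nu'$ by (i). ∎

**Lemma 4.**

(i) For $j\in D$ and every $\xi$, $p^{D,\xi}(x_j^2)\le C$.

(ii) For a box $b$ of side $s$ and every $\xi$, $\mathsf{KL}(p^{b,\xi}\|p^{b,0})\le Cs$.

(iii) A law that is generative on $B^{++}$ satisfies the hypotheses of Theorem 1 with $C_0=C$.

*Proof.* Conditionally on all other pixels, integration by parts gives $\alpha\mathbb Ex_j^2\le1+\beta\mathbb E|x_j|$. This proves (i).

For (ii), let $\Delta(x_b)=V(x_b,0)-V(x_b,\xi_{b^c})$. Its partial derivatives are bounded by $2\beta$, and they vanish except at the $O(s)$ pixels within distance $r$ of $b^c$. By (i), $|\Delta-\Delta(0)|$ has mean at most $Cs$ under both laws. Their symmetrized KL divergence is the difference of the two means of $\Delta$.

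For (iii), the moment bound follows from (i). Next,
$$I(x_{b^c};y_{b^+})\le I(x_{b^c};x_b)+I(x_{b^c};y_{b^+}\mid x_b).$$
The first term is at most $\mathbb E\,\mathsf{KL}(p^{b,x}\|p^{b,0})\le Cs$. For the second, use the product reference law with factor $\ell(\cdot|A_j(x))$ when $W_j\subset b$, and $\ell(\cdot|A_j(0))$ otherwise. This bounds it by a sum of $O(s)$ terms $\mathbb E[L_j(0)-L_j(x)]$.

Integrating Assumption 3 along the segment from $0$ to $x$ gives $L_j(0)-L_j(x)\le\kappa(y_j)\|x_{W_j}\|$. Since $W_j\subset B^{++}$, this has expectation at most $C$. ∎

The last tool converts agreement of data laws into agreement of posteriors. Let $W$ be a finite set and $f:\mathcal Z^W\to[0,1]$ be continuous. For a law $\nu$ on $\mathcal Z^W$, let $\mathbb P_\nu$ draw $z\sim\nu$, then independent $y_j\sim\ell(\cdot|z_j)$, then independent $y_j'\sim\mathcal K(y_j,\cdot)$. Let $g_\nu$ be the density of $y$, and let $f_\nu(y)=\mathbb E_\nu[f\mid y]$. Define
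$$\mathcal E(\nu,\nu')=\int(f_\nu-f_{\nu'})^2g_\nu,\qquad \mathcal D_0(\nu,\nu')=\int|g_\nu-g_{\nu'}|,$$
$$\mathcal D_1(\nu,\nu')=\sum_{j\in W}\mathbb E_\nu\,\mathsf{KL}\big(\mathbb P_\nu[y_j\mid y_{-j},y_j']\,\big\|\,\mathbb P_{\nu'}[y_j\mid y_{-j},y_j']\big).$$

**Lemma 5.** Under Assumption 2, for every $\varepsilon>0$ there is $C'=C'(\varepsilon,f,W,\ell,\mathcal K)$ such that, for all $\nu,\nu'$,
$$\mathcal E\le\varepsilon\big(1+\nu(\|z\|^2)+\nu'(\|z\|^2)\big)+C'\min(\mathcal D_0,\mathcal D_1).$$

*Proof.* Suppose that pairs $(\nu_l,\nu_l')$ violate the inequality with $C'=l\to\infty$. Since $\mathcal E\le1$, their second moments are bounded. Along a subsequence they converge weakly to some $(\nu,\nu')$, and one of $\mathcal D_0,\mathcal D_1$ tends to zero.

The densities $g_l,g_l'$ converge pointwise to positive densities $g,g'$, and hence in $L^1$ by Scheffé's lemma. The posterior means also converge pointwise. Therefore $\mathcal E(\nu,\nu')\ge\varepsilon$.

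We claim that $g=g'$. This is immediate if $\mathcal D_0\to0$. If $\mathcal D_1\to0$, fix $j$ and put
$$h(y_{-j},y')=\int g(y)k(y_j,y')\lambda(dy_j).$$
Define $h',h_l,h_l'$ likewise. Pinsker's inequality gives $\int|g_l-g_l'h_l/h_l'|\,k\to0$. Also $h_l\to h$ and $h_l'\to h'$ in $L^1$, hence almost everywhere along a subsequence. By Fatou's lemma,
$$(g/g')(y)=(h/h')(y_{-j},y')\quad\text{for almost every }(y,y')\text{ with }k(y_j,y')>0 .$$
Any two laws $\mathcal K(y_j,\cdot)$ overlap, so $g/g'$ is almost everywhere independent of $y_j$. This holds for every $j$. Thus $g/g'$ is constant and equals one.

Assumption 2(i), applied one coordinate at a time, now gives $\nu=\nu'$. This contradicts $\mathcal E(\nu,\nu')\ge\varepsilon$. ∎

## Appendix B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Lemma 3(i) for the prior, with $D=\Lambda$, gives $\mathbb E\|x^*\|^2\le Cd$. Assumption 3 then gives $\mathbb E\sum_i\kappa(y_i)^2\le Cd$. Lemma 3(i) for the posterior gives $\mathbb E\|\hat x\|^2\le Cd$. Hence $\mathbb ER_D(\hat x,y)^2$ is at most $C|D|$ on average over translates.

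With $h=\sqrt{d\mu_y/d\pi_y}$, Fubini's theorem gives
$$\int\mathsf{FI}(\mu_y^{D,\xi}\|\pi_y^{D,\xi})\,\mu_y(d\xi)\le4\pi_y(\|\nabla_Dh\|^2).$$
The average of the right side over $y$ and translates is at most $|D|\iota$. Apply Markov's inequality on $\{R_D>\rho\}$, and Lemma 3(ii) with Jensen's inequality on its complement. The argument for $\mathsf{eq}_0$ is the same without the likelihood. ∎

**Proof of Lemma 2.** Let $\Omega$ be a box of side $s\ge m+4r$, to be chosen, and take $n_0>s+8r$. Let $P'$ be obtained from the law of $(x^*,y)$ by redrawing the pixels in $\Omega^{++}$ from $p^{\Omega^{++},x^*}$ and then redrawing $y$. This law is generative on $\Omega^{++}$. It is within total variation $\mathsf{eq}_0(\Omega^{++})$ of the original law.

Define a law $\tilde Q$ of $(x_\Omega,y)$ as follows. Draw $y\sim P'[y]$ and $\hat x\sim\mu_y$. Put $\xi=\hat x$ if $\|\hat x_{\partial\Omega}\|^2\le s^{3/2}$, and $\xi=0$ otherwise. Finally, draw $x_\Omega\sim\pi_y^{\Omega,\xi}$. Then $\tilde Q$ is within total variation
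$$\zeta(\Omega)=\mathsf{eq}_0(\Omega^{++})+Q\big(\|\hat x_{\partial\Omega}\|^2>s^{3/2}\big)+\mathsf{eq}(\Omega)$$
of $Q[x_\Omega,y]$. The middle term averages to at most $Cs^{-1/2}$ over translates.

The laws $\tilde Q$ and $P'[x_\Omega,y]$ have the same $y$-marginal. Given $y$, both are mixtures of the laws $\pi_y^{\Omega,\cdot}$. Under $P'$, Lemma 4(i) gives $\mathbb E\|x_{\partial\Omega}\|^2\le Cs$ and $\mathbb ER_\Omega^2\le Cs^2$. Joint convexity of KL, Lemma 3(iii) and Cauchy–Schwarz yield
$$\mathsf{KL}\big(\tilde Q\,\|\,P'[x_\Omega,y]\big)\le Cs^{3/4}\cdot s. \tag{8}$$

Place $J=\lfloor s/(m+4r)\rfloor^2$ boxes $D_j$ of side $m$ so that the sets $D_j^{++}$ are disjoint subsets of $\Omega$. Let $E=\Omega\setminus\bigcup_jD_j$. Under $P'$ and given $x_E$, the pairs $(x_{D_j},y_{D_j^+})$ are independent. Their conditional laws $\mathcal G_j$ depend only on $x_{\partial D_j}$, and are the ones used to define $Q^{D_j}$.

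The chain rule and superadditivity of KL against a product measure give
$$\sum_j\mathbb E_{\tilde Q}\,\mathsf{KL}\big(\tilde Q[x_{D_j},y_{D_j^+}\mid x_E]\,\big\|\,\mathcal G_j\big)\le Cs^{7/4}.$$
Apply Pinsker's inequality. Then replace $\tilde Q$ by $Q$, both in the law of the pair and in the law of $x_E$. This gives
$$\frac1J\sum_j\mathsf{gen}(D_j)\le2\zeta(\Omega)+C(m+4r)s^{-1/8}.$$
Averaging over translates of $\Omega$ turns the left side into $\overline{\mathsf{gen}}(D)$. Choose $s$ large, and then $\iota$ small using Lemma 1. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Let $\omega=(2r+1)^2$. We will choose $\varepsilon'>0$, then $\Gamma\ge1$, and then integers $H>\Gamma$ and $J$. Put $m=H^J$.

For a box $b\subset B$ and $i\in b$, define $G_i^b=\mathbb E[F_i\mid y,x_{b^c}]$. Measurements outside $b^+$ depend only on $x_{b^c}$. Thus $G_i^b$ can be taken to be a $[0,1]$-valued function of $(x_{b^c},y_{b^+})$.

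*Step 1: Choice of scale.* For $0\le k\le J$, partition $B$ into boxes of side $H^k$. Let $b_k(i)$ be the box containing $i$. The sequence $G_i^{b_k(i)}$ is a reverse martingale in $k$, so its increments are orthogonal. Hence, for some $1\le k\le J$,
$$\frac1{|B|}\sum_{i\in B}\mathbb E\big(G_i^{b_k(i)}-G_i^{b_{k-1}(i)}\big)^2\le\frac1J .$$
Fix this $k$ and a box $b$ of its partition. Its side is $s=H^k\ge H$. Let $\Delta_b$ be the same average restricted to $i\in b$. The average of $\Delta_b$ over the partition is at most $1/J$.

*Step 2: The loss is nearly determined by the image.* Put
$$\mathcal L(x,y)=\frac1{s^2}\sum_{i\in b}(F_i-G_i^b)^2 .$$
Define $\mathcal L'$ in the same way with $G_i^{b_{k-1}(i)}$. Then $\|\mathcal L-\mathcal L'\|_{L^2}\le2\sqrt{\Delta_b}$.

Given $x$, the variable $\mathcal L'$ is an average of $H^2$ terms in $[0,1]$, one for each child $b'$ of $b$. The term for $b'$ depends only on $y_{(b')^+}$. It is therefore independent of all but at most $(4r+1)^2$ terms, and $\mathrm{Var}(\mathcal L'\mid x)\le(4r+1)^2/H^2$. Consequently,
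$$\big\|\mathcal L-\mathbb E[\mathcal L\mid x]\big\|_{L^2}\le\theta_b:=2\sqrt{\Delta_b}+(4r+1)/H. \tag{9}$$

*Step 3: Degradation barely increases the error.* Draw independent $y_j'\sim\mathcal K(y_j,\cdot)$. For $E\subset b^+$, let $y^E$ be $y_{b^+}$ with the coordinates in $E$ replaced by $y_j'$. Let $E_t$ contain each site of $b^+$ independently with probability $t$, independently of everything else. Define
$$u(t)=\frac1{s^2}\sum_{i\in b}\mathbb E\,\mathrm{Var}(F_i\mid E_t,y^{E_t}),\qquad v(t)=\frac1{s^2}\sum_{i\in b}\mathbb E\,\mathrm{Var}(F_i\mid E_t,y^{E_t},x_{b^c}).$$
Data processing gives $u(t)\ge u(0)$.

Given $x$, let $\varrho$ be the density of the law of $y^{E_t}$ relative to that of $y_{b^+}$. Both are product laws, and $|b^+|\le\omega s^2$. For $t\le\Gamma/s$, Assumption 2(ii) gives
$$\mathbb E[\varrho^2\mid x]\le(1+\beta t^2)^{|b^+|}\le e^{\beta\omega\Gamma^2}.$$
Apply the unchanged estimators $G_i^b$ to the degraded data. Their mean loss $\mathbb E[\varrho\mathcal L]$ is an upper bound for $v(t)$. Since $\mathbb E[\varrho\mid x]=1$ and $\mathbb E\mathcal L=v(0)$, inequality (9) yields
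$$v(t)-v(0)\le\mathbb E\big[\varrho\,(\mathcal L-\mathbb E[\mathcal L\mid x])\big]\le e^{\beta\omega\Gamma^2/2}\theta_b . \tag{10}$$

*Step 4: The exterior is nearly useless at some level of degradation.* We use the derivative identity behind the area theorem of coding theory [23]. Put $\Phi(t)=I(x_{b^c};y^{E_t}\mid E_t)$. This is a polynomial in $t$, and $0\le\Phi(t)\le C_0s$ on $[0,1]$ by (3). For $j\notin E$, let
$$\mathcal I_j(E)=I(x_{b^c};y^E)-I(x_{b^c};y^{E\cup\{j\}})=I\big(x_{b^c};y_j\mid y_j',y^E_{-j}\big)\ge0 .$$
Differentiation gives $-\Phi'(t)=\sum_j\mathbb E\,\mathcal I_j(E_t\setminus\{j\})$. By the mean value theorem, some $t\le\Gamma/s$ satisfies
$$\sum_{j\in b^+}\mathbb E\,\mathcal I_j(E_t\setminus\{j\})\le C_0s^2/\Gamma. \tag{11}$$

Fix $i\in b$ and a set $E$ disjoint from $W_i$. Let $Y$ denote $y^E$ restricted to $b^+\setminus W_i$. Let $\nu$ and $\nu'$ be the conditional laws of $z_{W_i}$ given $(Y,x_{b^c})$ and given $Y$, respectively. Given $z_{W_i}$, the measurements in $W_i$ and their degraded copies are independent of $(Y,x_{b^c})$. Hence
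$$\mathbb E\big(\mathbb E[F_i\mid y^E,x_{b^c}]-\mathbb E[F_i\mid y^E]\big)^2=\mathbb E\,\mathcal E(\nu,\nu'),\qquad \sum_{j\in W_i}\mathcal I_j(E)=\mathbb E\,\mathcal D_1(\nu,\nu').$$
The expected second moments of $\nu$ and $\nu'$ are at most $\omega C_0$.

Apply Lemma 5 with $\varepsilon'$, and average over $i$ and $E_t$. The event $E_t\cap W_i\neq\emptyset$ has probability at most $\omega t$, and each $j$ lies in at most $\omega$ windows. By (11),
$$u(t)-v(t)\le\frac{\omega\Gamma}H+\varepsilon'(1+2\omega C_0)+\frac{C'\omega C_0}\Gamma . \tag{12}$$

*Step 5: Conclusion.* We have $u(0)-v(0)\le[u(t)-v(t)]+[v(t)-v(0)]$. Moreover,
$$\sigma(y_{b^+})\subset\sigma(y_{B^+})\subset\sigma(y,x_{B^c})\subset\sigma(y,x_{b^c}).$$
By orthogonality of conditional expectations, the quantity in Theorem 1 is at most the average of $u(0)-v(0)$ over the boxes $b$. By (10) and (12), it is at most
$$\varepsilon'(1+2\omega C_0)+\frac{C'\omega C_0}\Gamma+\frac{\omega\Gamma}H+e^{\beta\omega\Gamma^2/2}\Big(\frac2{\sqrt J}+\frac{4r+1}H\Big).$$
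Choosing the parameters in the stated order makes this at most $\varepsilon$. ∎

**Proof of Corollary 1.** Normalize $F$ to $[0,1]$. Take $z_i=x_i$, and choose $r\ge1$ so that $F$ depends only on $x_{W_0}$. By the Markov property, $I(x_{b^c};y_{b^+})$ is at most the entropy of $x_{b^+\setminus b}$. Thus (3) holds.

Let $B$ be the box of side $m$ from Theorem 1. For $i\in B$, put $B_i=i+[-m,m]^2\supset B$. Then
$$\sigma(y_{B^+})\subset\sigma(y)\subset\sigma(y,x_{B_i^c})\subset\sigma(y,x_{B^c}).$$
By translation invariance, the mean squared gap between the two middle conditional expectations of $F_i$ does not depend on $i$. It is therefore at most $\varepsilon$. Enlarging $B_i$ can only reduce this gap. ∎

## Appendix D. Proof of Theorem 2

Enlarging $r$ preserves the assumptions, and enlarging $w$ strengthens the conclusion. We may therefore assume $w=r$. Put $\mu^1=\mu$ and $\mu^2=\pi^*$. By (2), Lemmas 1 and 2 apply to both samplers. We index the associated quantities by $l\in\{1,2\}$.

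Fix a continuous $f:\mathcal Z^{W_0}\to[0,1]$ and $\varepsilon>0$. We first prove that, for $\iota$ small enough,
$$\frac1d\sum_i\mathbb E\big|\mu^1_y(F_i)-\mu^2_y(F_i)\big|\le4\sqrt\varepsilon. \tag{13}$$

Choose $m$ from Theorem 1, with $C_0$ from Lemma 4(iii). Suppose first that $n$ is large. For a box $B$ of side $m$, put $D=B^{++}$. For $i\in B$, define
$$G_i=\pi_y^{B,x}(F_i),\qquad f_i^l=\mathbb E_{Q_l^D}[F_i\mid y_{B^+}].$$
Both are functions of $(x_D,y_{D^+})$. Since $Q_l^D$ is generative on $D$, Bayes' rule gives $G_i=\mathbb E_{Q_l^D}[F_i\mid y,x_{B^c}]$. Now
$$\mathbb E|\mu_y^l(F_i)-f_i^l|\le\mathsf{eq}_l(B)+\mathbb E_{Q_l}|G_i-f_i^l|\le\mathsf{eq}_l(B)+\mathsf{gen}_l(D)+\mathbb E_{Q_l^D}|G_i-f_i^l|. \tag{14}$$
By Theorem 1, the last term averages to at most $\sqrt\varepsilon$ over $i\in B$.

It remains to compare $f_i^1$ and $f_i^2$. Let $\nu_l=Q_l^D[z_{B^+}]$. These laws have second moments at most $C|B^+|$. Because $Q_1$ and $Q_2$ have the same data marginal,
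$$\mathcal D_0(\nu_1,\nu_2)\le2\,\mathsf{gen}_1(D)+2\,\mathsf{gen}_2(D).$$
Apply Lemma 5 with $W=B^+$ and accuracy $\varepsilon/(1+2C|B^+|)$ to each of the finitely many functions $F_i$. This gives
$$\mathbb E|f_i^1-f_i^2|\le\mathsf{gen}_1(D)+\Big(\varepsilon+C''\big(\mathsf{gen}_1(D)+\mathsf{gen}_2(D)\big)\Big)^{1/2}, \tag{15}$$
where $C''$ depends only on $f,m,\varepsilon$ and the model constants.

Average (14) and (15) over $i\in B$ and all translates of $B$. Lemmas 1 and 2 give (13) for $n\ge n_0$ and small $\iota$. For $n<n_0$, apply Lemma 1 with $D=\Lambda$. After decreasing $\iota$, both samplers are close to $\pi_y$ in expected total variation, and (13) follows again.

Finally, projection onto the ball of radius $\rho$ moves a point $z$ by at most $\|z\|^2/\rho$. By Lemma 1, projecting both patch laws changes their average Wasserstein distance by at most $C/\rho$. On that ball, the 1-Lipschitz functions vanishing at the origin have a finite net at any uniform accuracy. Compose the members of such a net with the projection, rescale them to $[0,1]$, and apply (13) to each. Kantorovich duality completes the proof. ∎

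## Appendix E. Proof of Theorem 3

### E.1 No Finitely Supported Null Vector

Theorem 2 controls $Ax$. We show that the prior determines the remaining directions. As in Appendix D, bounded $n$ is handled by Lemma 1 with $D=\Lambda$.

Fix $\varepsilon\in(0,1)$ and a box $B$ of large side $m$. Let $A_B$ consist of the rows $i$ with $W_i\subset B$. If $v\in\ker A_B$ vanishes within distance $2r$ of $B^c$, its extension by zero is a finitely supported null vector of $A$. Hence $v=0$, and
$$\dim\ker A_B\le8rm. \tag{16}$$
Put $V_B(u)=V(u,0_{B^c})$ and
$$\mathcal V=\{v\in\ker A_B:\ \|v\|_1\ge\varepsilon m^2,\ \|v\|^2\le4m^2/\varepsilon\}.$$
Call $u\in\mathbb R^B$ *rigid* if $\|u\|^2\le m^2/\varepsilon$ and
$$V_B(u+v)\ge V_B(u)+m^{3/2}\quad\text{for every }v\in\mathcal V .$$

*Step 1: A shift is detectable on one window.* Write $\mathrm{aff}(g,g')=\int\sqrt{gg'}$. Suppose that $|v_j|\ge\varepsilon/2$ and $\|v_{W_j}\|\le\rho$. We claim that, for all $\xi,\xi'$,
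$$\mathrm{aff}\big(p^{W_j,\xi}(\cdot),\,p^{W_j,\xi'}(\cdot+v_{W_j})\big)\le1-c_{\varepsilon,\rho}. \tag{17}$$

The unshifted potentials are $\frac\alpha2\|u\|^2+\Psi(u)$ and $\frac\alpha2\|u\|^2+\Psi'(u)$. Here $\Psi$ and $\Psi'$ vanish at zero and are $\beta$-Lipschitz in each coordinate. Their difference does not depend on $u_j$, because $\partial_jV$ involves only $W_j$. By Arzelà–Ascoli, the admissible triples $(\Psi,\Psi',v_{W_j})$ form a compact set. The affinity is continuous on this set by dominated convergence, so it suffices to exclude affinity one.

If the affinity is one, the two densities coincide. The function
$$\psi(u)=\Psi(u+e_j)-\Psi(u)=\Psi'(u+e_j)-\Psi'(u)$$
then satisfies $\psi(u)=\alpha v_j+\psi(u+v_{W_j})$ for every $u$. Iterating contradicts $|\psi|\le\beta$. This proves (17).

*Step 2: Most images are rigid.* Let $v\in\mathcal V$. By Cauchy–Schwarz, at least $\varepsilon^3m^2/16$ sites have $|v_j|\ge\varepsilon/2$. Discard those with $W_j\not\subset B$ or $\|v_{W_j}\|>\rho$. For large $\rho=\rho(\varepsilon)$ and large $m$, at least half remain. Among them, select $c_\varepsilon m^2$ sites at mutual distance greater than $3r$.

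Given the pixels outside the selected windows, both $p^{B,0}$ and its shift factorize over these windows. By (17), their affinity is at most $e^{-c_\varepsilon m^2}$. This affinity equals the mean of $e^{-(V_B(u+v)-V_B(u))/2}$ under $p^{B,0}$. Markov's inequality gives
$$p^{B,0}\big(V_B(u+v)-V_B(u)\le2m^{3/2}\big)\le e^{m^{3/2}-c_\varepsilon m^2}.$$

By (16), $\mathcal V$ contains a 1-net of size at most $(C_\varepsilon m)^{8rm}$. Also $V_B$ is $C_\varepsilon m$-Lipschitz on the ball of radius $4m/\sqrt\varepsilon$. For large $m$, a union bound shows that
$$\mathcal A=\{\|u\|^2\le m^2/\varepsilon\text{ and }u\text{ is not rigid}\}$$
has $p^{B,0}$-probability at most $e^{-c_\varepsilon m^2}$, with a smaller $c_\varepsilon$.

Lemma 4(ii) and the entropy inequality now give, for every $\xi$,
$$p^{B,\xi}(\mathcal A)\le\frac{Cm+\log2}{c_\varepsilon m^2}.$$
Together with Lemma 4(i), this shows that $u\sim p^{B,\xi}$ is rigid with probability at least $1-C\varepsilon$ once $m$ is large. By Lemma 2, the same holds for $\hat x_B$ and for $x_B^*$, on average over translates, once $\iota$ is small.

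*Step 3: Rigid images with close features are close.* Couple $\hat x\sim\mu_y$ and $x^*\sim\pi_y^*$ so as to minimize the expected distance between $A_B\hat x_B$ and $A_Bx^*_B$. Write $\hat x_B-x_B^*=v+v'$, with $v\in\ker A_B$ and $v'\perp\ker A_B$.

By periodicity, only finitely many matrices $A_B$ occur. Hence $\|v'\|\le C_{A,m}\|A_B(\hat x_B-x_B^*)\|$. Apply Theorem 2 with patch radius $m$. For small $\iota$, outside an event of average probability $C\varepsilon$, both images are rigid and $\|v'\|\le1$.

On this good event, suppose that $\|v\|_1\ge\varepsilon m^2$. Then $\pm v\in\mathcal V$, and
$$V_B(\hat x_B)\ge V_B(x^*_B+v)-C_\varepsilon m\ge V_B(x_B^*)+m^{3/2}-C_\varepsilon m .$$
The same inequality holds with the two images exchanged, which is impossible for large $m$. Thus $\|\hat x_B-x_B^*\|_1\le\varepsilon m^2+m$.

On the exceptional event, use Cauchy–Schwarz and Lemma 1. Altogether, $\mathbb E\|\hat x_B-x_B^*\|_1\le C\sqrt\varepsilon\,m^2$ on average over translates. For any fixed radius $w'$ and large $m$, at least half of the sites in $B$ have their patches inside $B$. Restricting the coupling to these patches gives
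$$\frac1d\sum_i\mathbb E\,\mathsf W_1\big(\mu_y[x_{W_i^{w'}}],\pi_y^*[x_{W_i^{w'}}]\big)\le C_{w'}\sqrt\varepsilon. \tag{18}$$

*Step 4: Total variation.* Take $D=W_i^w$ and $w'=w+2r$. Couple the two images optimally on $D^{++}$. With the indexing of Appendix D,
$$\mathbb E\,\mathsf{TV}(\mu_y[x_D],\pi_y^*[x_D])\le\mathsf{eq}_1(D)+\mathsf{eq}_2(D)+\mathbb E\,\mathsf{TV}\big(\pi_y^{D,\hat x},\pi_y^{D,x^*}\big).$$
By Pinsker's inequality, Lemma 3(iii) and Cauchy–Schwarz, the last term is at most
$$C\Big(\mathbb E\|(\hat x-x^*)_{\partial D}\|\ \mathbb E\big[R_D(\hat x,y)+R_D(x^*,y)\big]\Big)^{1/2}.$$
By (18), its average over $i$ is at most $C_w\varepsilon^{1/4}$. Lemma 1 controls the other two terms. Since $\varepsilon$ was arbitrary, (i) follows. ∎

### E.2 Counterexamples

Let $v$ be a finitely supported unit null vector. Choose a multiple $a'$ of $a$ so that the translates of $v$ by $a'\mathbb Z^2$ have disjoint supports. For $2a'\mid n$, consider the square grid of spacing $2a'$. To each grid edge $e$, attach the translate $v_e$ at its midpoint, and put $u_e=\langle v_e,x\rangle$. Define
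$$V(x)=\tfrac12\|x\|^2-\sum_k\log\cosh\Big(\sqrt\theta\sum_{e\ni k}u_e\Big),$$
where $k$ ranges over grid vertices. Assumption 1 holds with constants independent of $n$.

The vector $(u_e)$ is independent of $Ax$, so its posterior equals its prior. By symmetry, $\pi_y(u_e>0)=1/2$. For $h>0$, let
$$\mu_y\propto\pi_y\exp\Big(h\sum_eu_e\Big).$$
Then $\mathsf{FI}(\mu_y\|\pi_y)\le h^2d$.

Expand each hyperbolic cosine using a spin $\varsigma_k=\pm1$. Under $\mu_y$ and given the spins,
$$u_{kl}\sim\mathcal N\big(h+\sqrt\theta(\varsigma_k+\varsigma_l),1\big).$$
Integrating out $u$ leaves the Ising model with coupling $\theta$ and field $4h\sqrt\theta$.

For every positive field, the limiting magnetization of this model is at least the spontaneous magnetization, which tends to one as $\theta\to\infty$ [24, Chapter 3]. Fix $\theta$ large. For every $h>0$ and all large $n$, we then have $\mu_y(u_e>0)\ge3/4$. Choose $w$ so that every patch contains the support of some $v_e$, and take $h=\sqrt\iota$. This proves (ii). ∎

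For the example in Section 4, use the same prior with $v$ a single pixel, and take $A=I$ and $y=0$. After rescaling $x$, the posterior has the same form with coupling $\theta/(1+\sigma^{-2})$. For large $\theta$, the same tilt produces the same discrepancy. Its normalizing constant is at least one by symmetry. Hence, for $h\le1$,
$$\mathsf{KL}(\mu_0\|\pi_0)\le h\,\mu_0\Big(\sum_eu_e\Big)\le Chd .$$

## Appendix F. Proof of Theorem 4

Fix $y$ and put $R^2=d+\sum_i\kappa(y_i)^2$. For $\eta\beta\le1/2$, the proximal map is well defined, and its optimality condition reads
$$\mathsf T(x)=S(x)+\nabla L\big(x-\eta\mathsf T(x)\big).$$
It follows that $\mathsf T$ is $4\beta$-Lipschitz and that $\|\mathsf T-\nabla U\|\le\delta\sqrt d+\eta\beta\|\mathsf T\|$. By (6), for small $\eta$ and $\delta$,
$$\|\mathsf T(x)\|\le C(\|x\|+R),\qquad \|\mathsf T(x)-\nabla U(x)\|\le C(\eta+\delta)(\|x\|+R),$$
$$\langle x,\mathsf T(x)\rangle\ge\tfrac\alpha4\|x\|^2-CR^2 .$$

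Below, $L^2$ norms refer to the randomness of the algorithm. Within a block, Minkowski's inequality gives
$$\max_j\|x_j^{(k+1)}-x_j^{(k)}\|_{L^2}\le C(4\beta\tau)^k\big(\tau\|x_0\|_{L^2}+\sqrt\tau R\big). \tag{19}$$
Also,
$$\|x_N^{(1)}\|_{L^2}^2\le(1-\alpha\tau/2+C\tau^2)\|x_0\|_{L^2}^2+C\tau R^2 .$$
Choose $C_2\ge1$ large and $\tau$ small, with $4\beta\tau\le1/2$. If $\|x_0\|_{L^2}\le C_2R$, summing (19) over $k\ge1$ gives
$$\|x_N^{(K)}\|_{L^2}\le C_2R\big(1-\alpha\tau/8+C\tau^{3/2}\big)\le C_2R .$$
By induction, all iterates have $L^2$ norm at most $CR$. Using (19) again,
$$\|X_t-x_j^{(K-1)}\|_{L^2}\le C(2^{-K}+\sqrt\gamma)R .$$

Let $\nu_t$ be the law of $X_t$. We use the entropy inequality for this interpolation, proved in [3] following [25]. For almost every $t$ in the $j$-th step of a block,
$$\frac{d}{dt}\mathsf{KL}(\nu_t\|\pi_y)\le-\frac34\mathsf{FI}(\nu_t\|\pi_y)+\big\|\nabla U(X_t)-\mathsf T(x_j^{(K-1)})\big\|_{L^2}^2. \tag{20}$$
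By the preceding estimates, the last term is at most $C(\eta^2+\delta^2+\gamma+4^{-K})R^2$.

Integrating (6) with $D=\Lambda$ along rays gives
$$\tfrac\alpha2\|x\|^2-CR\|x\|\le U(x)-U(0)\le C\|x\|(\|x\|+R).$$
Hence $\mathsf{KL}(\mathcal N(0,I)\|\pi_y)\le CR^2$. Integrate (20) over $[0,T]$ and use the convexity of FI. Averaging over $y$, with $\mathbb ER^2\le Cd$ as in Lemma 1, proves (5).

For the final statement, fix $\tau$ at a small constant. Take $\eta=c\sqrt\iota$, $M=N=\lceil C/\iota\rceil$ and $K=\lceil\log_2(C/\iota)\rceil$. Then (1) holds, and the algorithm uses $MK$ rounds of $N$ drift evaluations. ∎
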